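# A stochastic viscosity iteration for equilibrium and fixed point problems without a common solution in a Hadamard space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the viscosity-type proximal point algorithm of Izuchukwu, Aremu, Mebawondu and Mewomo when its monotone bifunctions, nonexpansive mapping and contraction are sampled independently at each step from a possibly infinite family with finite second moments. The members of the family need not have a common solution. We assume instead that the averaged problem has a solution satisfying a multiplier condition; in a Hilbert space this means a zero of the mean operator with a square integrable selection. For suitably coupled vanishing step sizes and relaxation parameters, the iterates converge in mean square to a deterministic solution of this kind, in every Hadamard space. Under a further summability condition they converge strongly almost surely. We also treat families with a common solution, and recover the theorem of Izuchukwu et al. as a special case.

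## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$. The equilibrium problem for $f:C\times C\to\mathbb R$ is to

$$\text{find }p\in C\text{ such that }f(p,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Its solution set is denoted by $EP(f,C)$. Minimization problems, saddle point problems and variational inequalities all have this form. Kumam and Chaipunya [11] developed the resolvent $J^f_\lambda$ and the proximal point algorithm (PPA) for (1.1). Izuchukwu, Aremu, Mebawondu and Mewomo then proved the following result.

**Theorem 1.1** ([8, Theorem 3.6]). *Let $f_1,\dots,f_N$ be monotone, upper semicontinuous bifunctions whose resolvents are defined on $C$. Let $T:C\to C$ be nonexpansive and $g:C\to C$ a contraction, and suppose that $\Gamma=F(T)\cap\bigcap_iEP(f_i,C)\neq\emptyset$. Fix positive weights $b_0,\dots,b_N$ with sum $1$, and let*

$$y_n=b_0x_n\oplus b_1J^{f_1}_{\lambda_n}x_n\oplus\dots\oplus b_NJ^{f_N}_{\lambda_n}x_n,\qquad x_{n+1}=\alpha_ng(x_n)\oplus\beta_nx_n\oplus\gamma_nTy_n,$$

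*where $0<\lambda\le\lambda_n\to\lambda$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy*

$$\alpha_n+\beta_n+\gamma_n=1,\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1.\tag{1.2}$$

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

Later Halpern and viscosity theorems, such as those of Sipoş [17] and of Firmino and Leuştean [7], also assume a common solution. When the data are sampled from a distribution, there is usually none, and the aim is to solve the averaged problem.

The closest results for that problem are as follows. In Hilbert spaces, Bianchi [3], extending Passty [13], proved that weighted averages of the stochastic PPA converge weakly to a zero of the mean operator, under a uniform integrability assumption. Koshal, Nedić and Shanbhag [10] used Tikhonov regularization for Lipschitz monotone stochastic variational inequalities in $\mathbb R^n$. In Hadamard spaces, Bačák [1] treated convex minimization under local compactness and a Lipschitz-type condition. Pischke [15] removed the compactness and obtained weak convergence. For random monotone vector fields, Pischke [14] proved strong convergence, with rates, assuming strong monotonicity and flat tangent spaces.

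In this paper we extend Theorem 1.1 to sampled families without a common solution. We add two relaxation parameters to the algorithm and let them vanish together with the step size. Under second moment assumptions and a multiplier condition at one point, Theorem 3.7 gives mean-square convergence of the iterates themselves, and almost sure convergence under a summability condition. It needs no compactness, strong monotonicity, flatness or boundedness of the operators. To our knowledge, this stochastic result is new even in Hilbert spaces. We give no rates, and we make no claim about the unregularized PPA.

The proof compares the iteration with an independent copy of itself. Its basic inequality is a metric form of Kato's estimate for Yosida approximations [9]. Iterative regularization goes back at least to Bruck [4], and Combettes and Hirstoaga [6] studied curves that couple Yosida and viscosity regularization in Hilbert spaces. Our use of generalized limits follows Shioji and Takahashi [16], and the passage from anchors to contractions follows Suzuki [20].

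## 2. Preliminaries

### 2.1. Geometry of Hadamard spaces

A Hadamard space is a complete geodesic space in which

$$d^2((1-t)x\oplus ty,q)\le(1-t)d^2(x,q)+td^2(y,q)-t(1-t)d^2(x,y).\tag{2.1}$$

As in [8, Remark 2.9], longer convex combinations are formed successively from the left. By [8, Lemma 3.1],

$$d\Big(\bigoplus_it_ix_i,\bigoplus_it_iy_i\Big)\le\sum_it_id(x_i,y_i).\tag{2.2}$$

The quasilinearization $\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\frac12(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y))$ is additive under concatenation of vectors. Its absolute value is at most $d(a,b)d(x,y)$ [2]. We abbreviate

$$\langle x,y\rangle_z=\langle\overrightarrow{zx},\overrightarrow{zy}\rangle=\tfrac12\big(d^2(z,x)+d^2(z,y)-d^2(x,y)\big).$$

It follows that

$$|\langle x,y\rangle_z-\langle x,y'\rangle_z|\le d(x,z)d(y,y'),\qquad\langle x,y\rangle_z+\langle z,y\rangle_x=d^2(x,z),\tag{2.3}$$

$$\langle a,x'\rangle_x+\langle a',x\rangle_{x'}\ge d(x,x')\big(d(x,x')-d(a,a')\big).\tag{2.4}$$

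Fix $o\in C$ and write $|x|=d(x,o)$. A map $Y$ from a probability space to $C$ is called *measurable* if it is a pointwise limit of finitely valued measurable maps. It is *square integrable* if, in addition, $\mathbb E|Y|^2<\infty$. Such a map is an $L^2$ limit of finitely valued maps.

**Lemma 2.1** (see [19]).

(i) *Let $\psi:C\to[0,\infty)$ be continuous and satisfy (2.1) in place of $d^2(\cdot,q)$. Then there is $b\in C$ with $\psi(y)\ge\psi(b)+d^2(b,y)$ for all $y\in C$.*

(ii) *For square integrable $Y$, the minimizer $b=\operatorname{bar}Y$ of $\mathbb Ed^2(Y,\cdot)$ satisfies $\mathbb E\langle Y,q\rangle_b\le0$ for all $q\in C$. Moreover, $d(\operatorname{bar}Y,\operatorname{bar}Y')\le\mathbb Ed(Y,Y')$.*

### 2.2. Generalized means

We use the following elementary form of Xu's lemma [21].

**Lemma 2.2.** *If real sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_ns_n$, with $t_n\in[0,1]$ and $\sum t_n=\infty$, then $\limsup a_n\le\limsup s_n$.*

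Let $\{\alpha_n\}$ be as in (1.2), and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. For real sequences define

$$\mathsf m(s)=\lim_{n\to\mathcal U}\sum_{k=1}^n\Big(\alpha_k\prod_{j=k+1}^n(1-\alpha_j)\Big)s_k\in[-\infty,\infty],\qquad\partial a_n=\frac{a_{n+1}-(1-\alpha_n)a_n}{\alpha_n}.$$

Each weight tends to $0$ and their sum tends to $1$. Hence $\mathsf m$ is monotone, ignores finitely many terms, extends the ordinary limit, and is linear where it is finite. It satisfies the Cauchy–Schwarz inequality. If $s_n\ge0$, $\mathsf m(s)<\infty$ and $t_n\to t\in\mathbb R$, then $\mathsf m(t_ns_n)=t\,\mathsf m(s)$. We write $\mathsf m_k$ when the index must be specified.

**Lemma 2.3.** *If $\{a_n\}$ is bounded, then $\mathsf m(\partial a_n)=\lim_{\mathcal U}a_{n+1}$. If also $\lambda_n\to0$ and $|\lambda_{n+1}-\lambda_n|=o(\alpha_n)$, then $\mathsf m(\lambda_n\partial a_n)=0$.*

*Proof.* The $n$th weighted sum of $\partial a$ telescopes to $a_{n+1}-a_1\prod_{j\le n}(1-\alpha_j)$. For the second assertion, note that $\lambda_n\partial a_n-\partial(\lambda a)_n\to0$ and $\lambda_na_n\to0$. ∎

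### 2.3. Resolvent operators

A bifunction $f$ is monotone if $f(x,y)+f(y,x)\le0$. Its resolvent $z=J_\lambda x\in C$ is defined by

$$\lambda f(z,y)\ge\langle x,y\rangle_z\qquad(y\in C).\tag{2.5}$$

Suppose that $f$ is monotone and that such a point exists for every $x\in C$ and $\lambda>0$. Adding two instances of (2.5) gives

$$\lambda^{-1}\langle x,z'\rangle_z+\lambda'^{-1}\langle x',z\rangle_{z'}\le0\qquad(z=J_\lambda x,\ z'=J_{\lambda'}x').\tag{2.6}$$

This is the joint property $(P_2)$ of [12]. By (2.4), $J_\lambda$ is single-valued and nonexpansive. Its fixed point set is $EP(f,C)$, and (2.6) gives $\langle x,p\rangle_z\le0$ for every $p$ in this set.

Taking $x'=z$ and $\lambda'=1$ in (2.6) yields $d(z,J_1z)\le d(x,z)/\lambda$. Consequently,

$$d(x,J_1x)\le(2+\lambda^{-1})\,d(x,J_\lambda x).\tag{2.7}$$

## 3. Main results

Let $(\Xi,\nu)$ be a probability space, and let $w_1,\dots,w_N>0$ have sum $1$. All integrals are over $\Xi$ with respect to $\nu$. We assume throughout:

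**(H1)** For each $\xi\in\Xi$, the bifunctions $f_1^\xi,\dots,f_N^\xi$ are monotone and their resolvents $J^\xi_{i,\lambda}$ are defined on $C$. The mapping $T^\xi:C\to C$ is nonexpansive, and $g^\xi:C\to C$ is $\tau$-Lipschitz for a fixed $\tau<1$.

**(H2)** For all $x$, $i$ and $\lambda$, the points $J^\xi_{i,\lambda}x$, $T^\xi x$ and $g^\xi x$ are square integrable functions of $\xi$.

Given measurability, it suffices to check square integrability at one $x$. Put

$$F=\{p:T^\xi p=p\text{ for a.e. }\xi\},\qquad\Gamma=\Big\{p\in F:p\in\bigcap_iEP(f_i^\xi,C)\text{ for a.e. }\xi\Big\}.$$

With $z_i=J^\xi_{i,\lambda}x$, define

$$V_\lambda(x)=\frac1\lambda\Big(\int\sum_iw_id^2(x,z_i)\Big)^{1/2},\qquad r(x)=\Big(\int d^2(x,T^\xi x)\Big)^{1/2},$$

$$h(x,q)=-\int\langle T^\xi x,q\rangle_x,\qquad G_\lambda(x,q)=\frac1\lambda\int\sum_iw_i\langle x,q\rangle_{z_i}+h(x,q).$$

For fixed $\lambda$, the functions $V_\lambda$ and $r$ are Lipschitz, while $h$ and $G_\lambda$ are continuous with at most quadratic growth. By (2.3), $G_\lambda(x,\cdot)$ is Lipschitz.

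**Definition 3.1.** For $p\in C$, let $\sigma(p)$ be the least $L\ge0$ such that

$$G_\lambda(x,p)\le L\lambda V_\lambda(x)\qquad(x\in C,\ \lambda>0),$$

and let $\sigma(p)=\infty$ if there is no such $L$. Put $\Sigma=\{\sigma<\infty\}$. We write $G^0_\lambda$ and $\Sigma_0$ for the corresponding objects when every $T^\xi$ is replaced by the identity.

Proposition 3.4 relates $\Sigma$ to the averaged equilibrium problem. In a Hilbert space, $\sigma(p)$ is the least $L^2$ norm of a multiplier at $p$; see (4.1).

**Lemma 3.2.** *The bifunction $h$ is monotone, and*

$$G_\lambda(x,x')+G_{\lambda'}(x',x)\le(\lambda+\lambda')V_\lambda(x)V_{\lambda'}(x').\tag{3.1}$$

*Proof.* Monotonicity of $h$ follows from (2.4). For $z=J^\xi_{i,\lambda}x$ and $z'=J^\xi_{i,\lambda'}x'$, inequalities (2.3) and (2.6) give

$$\lambda^{-1}\langle x,x'\rangle_z+\lambda'^{-1}\langle x',x\rangle_{z'}\le(\lambda^{-1}+\lambda'^{-1})d(x,z)d(x',z').$$

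Sum with the weights $w_i$, integrate, and apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.3.** *Let $L=\sigma(p)<\infty$. There are points $x_\lambda\in C$, $\lambda>0$, with*

$$V_\lambda(x_\lambda)\le L,\qquad d^2(x_\lambda,p)\le\lambda L^2,\qquad\liminf_{\lambda\to0}G_\lambda(x_\lambda,q)\ge0\quad(q\in C).$$

*Proof.* Send $x$ to the barycenter of the measure

$$\frac1{1+2\lambda}\Big(\sum_iw_i\operatorname{law}(J^\xi_{i,\lambda}x)+\lambda\operatorname{law}(T^\xi x)+\lambda\delta_p\Big).$$

By Lemma 2.1(ii), this map is a contraction with constant $(1+\lambda)/(1+2\lambda)$. Let $x_\lambda$ be its fixed point. The same lemma and the identity in (2.3) give

$$G_\lambda(x_\lambda,q)\ge\lambda V_\lambda^2(x_\lambda)+\langle p,q\rangle_{x_\lambda}.$$

For $q=p$, the left side is at most $L\lambda V_\lambda(x_\lambda)$. This proves the first two assertions. The third follows because $x_\lambda\to p$. ∎

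The following conditions serve only to interpret $\Sigma$. They are not assumed in Theorem 3.7.

**(E)** Each $f_i^\xi(x,\cdot)$ is convex and lower semicontinuous, and $f_i^\xi(x,x)=0$. Each $f_i^\xi(x,y)$ is integrable in $\xi$. The mean $\bar f=\int\sum_iw_if_i^\xi$ satisfies $\limsup_{t\downarrow0}\bar f((1-t)x\oplus ty,y)\le\bar f(x,y)$.

**Proposition 3.4.**

(i) *We have $\Gamma\subset F\cap\Sigma_0\subset\Sigma$. If $F\cap\Sigma_0\ne\emptyset$, then $\Sigma=F\cap\Sigma_0$.*

(ii) *Under (E), $\Sigma\subset EP(\bar f+h,C)$.*

(iii) *Assume (E), and let $p\in EP(\bar f+h,C)$. If each $f_i^\xi(p,\cdot)$ is $\ell(\xi)$-Lipschitz near $p$, where $\ell\in L^2(\nu)$, then $\sigma(p)\le\|\ell\|_2$.*

*Proof.* (i) The first inclusion follows from Subsection 2.3. For $p_0\in F$, nonexpansiveness gives $h(x,p_0)\le-\frac12r^2(x)$, which proves the second.

Let $p_0\in F\cap\Sigma_0$ and $p\in\Sigma$, and take $L$ and $x_\lambda$ from Lemma 3.3. Since $\lambda V_\lambda(x_\lambda)\to0$,

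$$0\le\liminf G_\lambda(x_\lambda,p_0)\le-\tfrac12r^2(p).$$

Thus $p\in F$, and $h(x_\lambda,q)\to0$ for every $q$. By (3.1) for $G^0$,

$$G^0_{\lambda'}(q,x_\lambda)\le h(x_\lambda,q)-G_\lambda(x_\lambda,q)+(\lambda+\lambda')LV_{\lambda'}(q).$$

Letting $\lambda\to0$ shows that $p\in\Sigma_0$.

(ii) Let $p\in\Sigma$ and $q\in C$. The points $z_i=J^\xi_{i,\lambda}x_\lambda$ tend to $p$ in $L^2$, hence almost everywhere along some sequence $\lambda\to0$. By (2.5) and monotonicity,

$$\sum_iw_if_i^\xi(q,z_i)\le-\lambda^{-1}\sum_iw_i\langle x_\lambda,q\rangle_{z_i}.$$

The right sides are uniformly integrable, because $d(x_\lambda,z_i)/\lambda$ is bounded in $L^2$ and $d(z_i,q)$ converges in $L^2$. Lower semicontinuity and Fatou's lemma give

$$\bar f(q,p)\le\liminf\big(h(x_\lambda,q)-G_\lambda(x_\lambda,q)\big)\le h(p,q)\le-h(q,p).$$

Thus $\Phi=\bar f+h$ satisfies $\Phi(q,p)\le0$ for all $q$.

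Put $y_t=(1-t)p\oplus ty$. Convexity of $\bar f(y_t,\cdot)$, together with (2.1) for the term $h$, gives $(1-t)\Phi(y_t,p)+t\Phi(y_t,y)\ge0$. Hence $\Phi(y_t,y)\ge0$. Letting $t\downarrow0$ gives $\Phi(p,y)\ge0$.

(iii) As $t\downarrow0$, the quotients $t^{-1}f_i^\xi(p,y_t)$ decrease to a limit $k_i^\xi(y)\le f_i^\xi(p,y)$. By (2.2), $k_i^\xi$ is $\ell(\xi)$-Lipschitz on $C$. By (2.1), $h(p,y_t)\le th(p,y)$. Since $\Phi(p,y_t)\ge0$, monotone convergence gives

$$\int\sum_iw_ik_i^\xi(y)\ge-h(p,y)\ge h(y,p).$$

For $z_i=J^\xi_{i,\lambda}x$ we also have

$$\lambda^{-1}\langle x,p\rangle_{z_i}\le-f_i^\xi(p,z_i)\le-k_i^\xi(x)+\ell(\xi)d(x,z_i).$$

Summing and integrating yields $G_\lambda(x,p)\le\|\ell\|_2\lambda V_\lambda(x)$. ∎

We now define the algorithm. Let $\xi_1,\xi_2,\dots$ be independent with law $\nu$, and fix $x_1\in C$. Put

$$\begin{cases}y_n=(1-\theta_n)x_n\oplus\theta_nw_1J^{\xi_n}_{1,\lambda_n}x_n\oplus\dots\oplus\theta_nw_NJ^{\xi_n}_{N,\lambda_n}x_n,\\ v_n=(1-\mu_n)y_n\oplus\mu_nT^{\xi_n}y_n,\\ x_{n+1}=\alpha_ng^{\xi_n}(x_n)\oplus\beta_nx_n\oplus\gamma_nv_n.\end{cases}\tag{3.2}$$

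The parameters are deterministic, with $\theta_n\in(0,1)$, $\mu_n\in(0,1]$, $\lambda_n>0$, and (1.2) holds. By (H1) and (H2), every iterate is square integrable. We consider two cases.

**(A)** $\Sigma\ne\emptyset$, $\lambda_n\le1$, $\mu_n=\theta_n\lambda_n$, and

$$\theta_n\to0,\qquad\lambda_n\to0,\qquad|\lambda_{n+1}-\lambda_n|=o(\alpha_n),\qquad c_n:=\frac{\gamma_n\theta_n\lambda_n^2}{\alpha_n}\to c\in(0,\infty).$$

**(B)** $\Gamma\ne\emptyset$ and $\alpha_n=o(\min\{\theta_n,\theta_n\lambda_n^2,\mu_n\})$.

We first replace $g^\xi(x)$ by a square integrable *anchor* $u(\xi)$. Let $M_n(\xi,x)$ be the result of the $n$th step of this anchored iteration, taken from $x$ with sample $\xi$. Set

$$H(q)=\int d^2(u(\xi),q),\qquad\Delta_n(x,q)=\frac1{\alpha_n}\Big(\int d^2(M_n(\xi,x),q)-(1-\alpha_n)d^2(x,q)\Big).$$

**Lemma 3.5.** *For all $x\in C$,*

$$\int d^2(M_n(\xi,x),x)\le3\big(\alpha_n^2H(x)+\theta_n^2\lambda_n^2V^2_{\lambda_n}(x)+\mu_n^2r^2(x)\big).\tag{3.3}$$

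*In case (A), there are numbers $0\le e_n\to0$ such that, for all $x,q\in C$,*

$$\Delta_n(x,q)\le H(q)-H(x)+\frac{2c_n}{\lambda_n}G_{\lambda_n}(x,q)-(2c-e_n)V^2_{\lambda_n}(x)+e_n(1+|x|^2+|q|^2).\tag{3.4}$$

*In case (B), there are $\kappa>0$ and $\omega_n\to1$ such that, for all $x\in C$ and $p\in\Gamma$,*

$$\Delta_n(x,p)\le H(p)-\omega_nH(x)-\frac\kappa{\alpha_n}\big(\theta_n\lambda_n^2V^2_{\lambda_n}(x)+\mu_nr^2(x)\big).\tag{3.5}$$

*Proof.* Suppress $n$ and $\xi$. Write $x^+=M_n(\xi,x)$, $D^2=\sum_iw_id^2(x,z_i)$ and $R=d(x,Tx)$. By (2.2), $d(x,y)\le\theta D$ and $d(x^+,x)\le\alpha d(u,x)+\theta D+\mu R$. This gives (3.3).

Let $m_0=x,m_1,\dots,m_N=y$ be the successive partial combinations defining $y$. Their total weights are $s_k=1-\theta+\theta\sum_{i\le k}w_i$. Repeated use of (2.1) gives

$$d^2(y,q)\le(1-\theta)d^2(x,q)+\theta\sum_iw_id^2(z_i,q)-\theta\sum_iw_i\frac{s_{i-1}}{s_i}d^2(m_{i-1},z_i).$$

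We have $s_{i-1}/s_i\ge1-\theta$ and $d(m_{i-1},x)\le\theta D/(1-\theta)$. By Minkowski's inequality, the last sum is at least $(1-2\theta)_+^2D^2$. Hence

$$d^2(y,q)\le d^2(x,q)+2\theta\sum_iw_i\langle x,q\rangle_{z_i}-\theta\big(1+(1-2\theta)_+^2\big)D^2.\tag{3.6}$$

Again by (2.1),

$$d^2(v,q)\le d^2(y,q)-2\mu\langle Ty,q\rangle_y+\mu^2d^2(y,Ty).\tag{3.7}$$

Next, $x^+=(1-\gamma)\hat x\oplus\gamma v$, where $\hat x=\frac\alpha{\alpha+\beta}u\oplus\frac\beta{\alpha+\beta}x$. Apply (2.1) twice and use $d^2(\hat x,v)\ge\frac12d^2(x,v)-d^2(\hat x,x)$. With $\omega=(\beta-\alpha\gamma)/(\alpha+\beta)$, which tends to $1$, we get

$$d^2(x^+,q)\le\alpha\big(d^2(u,q)-\omega d^2(u,x)\big)+\beta d^2(x,q)+\gamma d^2(v,q)-\tfrac12\gamma(1-\gamma)d^2(x,v).\tag{3.8}$$

*Case (A).* We have $d(y,Ty)\le R+2\theta D$. Additivity of the quasilinearization and the Cauchy–Schwarz inequality give

$$|\langle Ty,q\rangle_y-\langle Tx,q\rangle_x|\le d(x,y)\big(d(y,Ty)+2d(x,q)\big).$$

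Since $\mu=\theta\lambda$ and $\lambda\le1$, (3.7) implies

$$d^2(v,q)\le d^2(y,q)-2\theta\lambda\langle Tx,q\rangle_x+13\theta^2\lambda^2\big(\lambda^{-2}D^2+R^2+d^2(x,q)\big).$$

Insert this and (3.6) into (3.8), and integrate. The coefficient of $V_{\lambda_n}^2(x)$ in the resulting bound for $\Delta_n(x,q)$ is

$$-c_n\big(1+(1-2\theta_n)_+^2-13\theta_n\big),$$

which tends to $-2c$. The remaining error is $(1-\omega_n)H(x)+13c_n\theta_n(r^2(x)+d^2(x,q))$. Since $H$ and $r^2$ grow at most quadratically, (3.4) follows.

*Case (B).* Here $\langle x,p\rangle_{z_i}\le0$ and $2\langle Ty,p\rangle_y\ge d^2(y,Ty)$ for almost every $\xi$. Put $B=\theta D^2+\mu(1-\mu)d^2(y,Ty)+d^2(x,v)$. Then (3.6)–(3.8) give

$$d^2(x^+,p)\le(1-\alpha)d^2(x,p)+\alpha\big(d^2(u,p)-\omega d^2(u,x)\big)-\tfrac12\gamma(1-\gamma)B.$$

From $\mu d(y,Ty)=d(y,v)\le\theta D+d(x,v)$ we get $\mu d^2(y,Ty)\le2B$. Since $R\le d(y,Ty)+2\theta D$, it follows that $\theta D^2+\mu R^2\le13B$. Finally, $\inf_n\gamma_n(1-\gamma_n)>0$, so integration gives (3.5). ∎

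The next lemma upgrades mean-square convergence to almost sure convergence. We write $\mathbb E_n$ for expectation conditional on $\xi_1,\dots,\xi_{n-1}$.

**Lemma 3.6.** *Let $x_{n+1}=M_n(\xi_n,x_n)$ and $p\in C$. Suppose that $\mathbb Ed^2(x_n,p)\to0$, that $s_n=\mathbb Ed^2(x_{n+1},x_n)$ is summable, and that for some constant $K$ and all large $n$,*

$$\mathbb E_nd^2(x_{n+1},p)\le d^2(x_n,p)+K\alpha_n.$$

*Then $x_n\to p$ almost surely.*

*Proof.* The Efron–Stein inequality [18] states that a square integrable function $Z$ of finitely many independent variables satisfies $\operatorname{Var}Z\le\frac12\sum_k\mathbb E(Z-Z^{(k)})^2$. Here $Z^{(k)}$ is obtained by resampling the $k$th variable.

Resampling $\xi_k$ changes $x_{k+1}$ by a distance whose second moment is at most $4s_k$. By (2.2), $M_j(\xi,\cdot)$ is $(1-\alpha_j)$-Lipschitz. With $t_n=\sum_{j<n}\alpha_j$, we obtain

$$\operatorname{Var}d(x_n,p)\le2\sum_{k<n}e^{-2(t_n-t_{k+1})}s_k.$$

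Fix $\varepsilon>0$, and let $n_j$ be the first index with $t_{n_j}\ge j\varepsilon^2$. For large $j$ we have $t_{n_j}<(j+1)\varepsilon^2$. Summing a geometric series therefore gives $\sum_j\operatorname{Var}d(x_{n_j},p)<\infty$. Since the expectations tend to $0$, $d(x_{n_j},p)\to0$ almost surely.

Put $\phi_n=(d^2(x_n,p)+\varepsilon^2)^{1/2}$. Jensen's inequality gives $\mathbb E_n\phi_{n+1}\le\phi_n+K\alpha_n/(2\varepsilon)$ for large $n$. The martingale differences $\phi_{n+1}-\mathbb E_n\phi_{n+1}$ have second moments at most $s_n$, so their series converges almost surely. For $n_j\le n<n_{j+1}$ we have $t_n-t_{n_j}<\varepsilon^2$. Hence $\limsup\phi_n\le\varepsilon+K\varepsilon/2$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

We can now prove the convergence theorem.

**Theorem 3.7.** *Assume (H1), (H2), (1.2), and either (A) or (B). In case (A), put $\Lambda=c\sigma^2$. In case (B), put $\Lambda=0$ on $\Gamma$ and $\Lambda=\infty$ elsewhere. Then there is exactly one point $\bar x\in C$ with*

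$$\bar x=\operatorname*{argmin}_{p\in C}\Big\{\int d^2(g^\xi\bar x,p)+\Lambda(p)\Big\}.\tag{3.9}$$

*It lies in $\Sigma$ in case (A) and in $\Gamma$ in case (B). The sequence (3.2) satisfies $\mathbb Ed^2(x_n,\bar x)\to0$.*

*If, in addition, $\max\{\theta_n,\mu_n\}\le\eta_n$ for a nonincreasing sequence with $\sum\alpha_n\eta_n<\infty$, then $d(x_n,\bar x)\to0$ almost surely.*

*Proof.* In Steps 1–6, $\{x_n\}$ is the anchored iteration with an arbitrary square integrable anchor $u$. Fix $\mathcal U$ and put

$$H_n=\mathbb EH(x_n),\qquad W_n=\mathbb EV_{\lambda_n}^2(x_n),\qquad\Psi=H+\Lambda,\qquad\psi(y)=\mathsf m\big(\mathbb Ed^2(x_n,y)\big).$$

The letter $K$ denotes constants independent of the running index. In Steps 1–4 we find a point $b$ with $\Lambda(b)<\infty$ such that

$$\lim_{\mathcal U}\mathbb Ed^2(x_{n+1},p)\le\Psi(p)-\Psi(b)\qquad\text{whenever }\Lambda(p)<\infty.\tag{3.10}$$

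**Step 1: Bounds in case (A).** Let $p\in\Sigma$. By Definition 3.1,

$$2\lambda_n^{-1}G_{\lambda_n}(x,p)\le\sigma^2(p)+V_{\lambda_n}^2(x).$$

Put $c_n'=2c-c_n-e_n$, so that $c_n'\to c$. Then (3.4) gives

$$\Delta_n(x,p)\le H(p)+c_n\sigma^2(p)-H(x)-c_n'V_{\lambda_n}^2(x)+e_n(1+|x|^2+|p|^2).\tag{3.11}$$

In particular, for large $n$,

$$\mathbb E_nd^2(x_{n+1},p)\le(1-\alpha_n/2)d^2(x_n,p)+K\alpha_n.\tag{3.12}$$

Thus $a_n=\mathbb Ed^2(x_n,p)$ is bounded. Taking expectations in (3.11), we get $\frac c2W_n\le K-\partial a_n$ for large $n$. By Lemma 2.3, $L=\mathsf m(W)^{1/2}$ is finite. Applying $\mathsf m$ to the expectation of (3.11) now gives

$$\lim_{\mathcal U}\mathbb Ed^2(x_{n+1},p)\le\Psi(p)-\mathsf m(H_n)-cL^2.\tag{3.13}$$

**Step 2: An averaged multiplier inequality in case (A).** We show that, for every $\lambda>0$ and every square integrable $Y$ independent of the samples,

$$\mathsf m_k\big(\mathbb EG_\lambda(Y,x_k)\big)\le\lambda L\big(\mathbb EV_\lambda^2(Y)\big)^{1/2}.\tag{3.14}$$

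The sequence $a_k^Y=\mathbb Ed^2(x_k,Y)$ is bounded, and $\mathbb E\Delta_k(x_k,Y)=\partial a_k^Y$ by independence. Multiplying (3.4) by $\lambda_k$ gives, for large $k$,

$$-2c_k\mathbb EG_{\lambda_k}(x_k,Y)\le-\lambda_k\partial a_k^Y+K\lambda_k.$$

Together with (3.1), this yields

$$2c_k\mathbb EG_\lambda(Y,x_k)\le-\lambda_k\partial a_k^Y+K\lambda_k+2c_k(\lambda+\lambda_k)W_k^{1/2}\big(\mathbb EV_\lambda^2(Y)\big)^{1/2}.$$

The left side is bounded in $k$. Apply $\mathsf m_k$, and use Lemma 2.3 and $\mathsf m(W^{1/2})\le L$, to obtain (3.14).

**Step 3: Proof of (3.10) in case (A).** Let $\{x_k'\}$ be an independent copy of $\{x_k\}$. Define the bounded sequence

$$A_n=\mathsf m_k\big(\mathbb Ed^2(x_n,x_k')\big).$$

By (3.14), with the roles of the two copies exchanged,

$$\mathsf m_k\big(\mathbb EG_{\lambda_n}(x_n,x_k')\big)\le\lambda_nLW_n^{1/2}\le\tfrac12\lambda_n(L^2+W_n).$$

Put $(x,q)=(x_n,x_k')$ in (3.4) and take expectations. For fixed $n$, all terms are bounded in $k$. Applying $\mathsf m_k$ gives

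$$\partial A_n\le\mathsf m_k(H_k)-H_n+c_nL^2-c_n'W_n+Ke_n.$$

The mean of the right side in $n$ is zero. Lemma 2.3 therefore gives $\lim_{\mathcal U}A_{n+1}=0$.

The triangle inequality through a third independent copy shows that $\mathbb Ed^2(x_n,x_n')\le4A_n$. By Fubini's theorem, there is a deterministic $b_n\in C$ with $\mathbb Ed^2(x_n,b_n)\le4A_n$. Then $\psi(b_n)\le10A_n$, so $\inf\psi=0$.

Since $d^2(y,y')\le2\psi(y)+2\psi(y')$, a minimizing sequence for $\psi$ is Cauchy. Its limit $b$ satisfies $\psi(b)=0$, because $\sqrt\psi$ is Lipschitz. As $\sqrt H$ and $G_\lambda(x,\cdot)$ are also Lipschitz, it follows that

$$\mathsf m(H_n)=H(b),\qquad\mathsf m_k\big(\mathbb EG_\lambda(x,x_k)\big)=G_\lambda(x,b).$$

Taking $Y\equiv x$ in (3.14) gives $\sigma(b)\le L$. Now (3.13) implies (3.10).

**Step 4: Proof of (3.10) in case (B).** For $p\in\Gamma$, (3.5) implies (3.12), so $a_n=\mathbb Ed^2(x_n,p)$ is bounded. It also gives, for large $n$,

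$$\frac\kappa{\alpha_n}\big(\theta_n\lambda_n^2W_n+\mu_n\mathbb Er^2(x_n)\big)\le K-\partial a_n.\tag{3.15}$$

The left side thus has finite mean. By (B), the sequences $W_n$, $\lambda_n^2W_n$ and $\mathbb Er^2(x_n)$ have mean zero. By (2.7), so does $\mathbb EV_1^2(x_n)$.

Let $b$ be the point given by Lemma 2.1(i) for $\psi$. Every square integrable $Y:\Xi\to C$ satisfies

$$\mathsf m\Big(\mathbb E\int d^2(x_n,Y(\xi))\Big)\ge\psi(b)+\int d^2(b,Y(\xi)).\tag{3.16}$$

For finitely valued $Y$ this follows by linearity. The general case follows by $L^2$ approximation and Minkowski's inequality.

Let $S^\xi$ be $T^\xi$ or one of the $J^\xi_{i,1}$, and take $Y(\xi)=S^\xi b$. Since $d(x_n,S^\xi b)\le d(x_n,S^\xi x_n)+d(x_n,b)$, the left side of (3.16) is at most $\psi(b)$. Hence $S^\xi b=b$ almost everywhere, and $b\in\Gamma$.

Taking $Y=u$ gives $\mathsf m(H_n)\ge H(b)$. Applying $\mathsf m$ to the expectation of (3.5) proves (3.10).

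**Step 5: Mean-square convergence.** Taking $p=b$ in (3.10) gives $\lim_{\mathcal U}\mathbb Ed^2(x_{n+1},b)=0$. Thus (3.10) reads $d^2(b,p)\le\Psi(p)-\Psi(b)$. So $b$ is the unique minimizer of $\Psi$ and does not depend on $\mathcal U$. Denote it by $Qu$. Since $\mathcal U$ was arbitrary, $\mathbb Ed^2(x_n,Qu)\to0$.

**Step 6: Almost sure convergence.** Suppose that $\{\eta_n\}$ is given, and take $p=Qu$. In both cases $\alpha_n\le K\eta_n$. In case (A), $\theta_n\lambda_n^2\le K\alpha_n$ and $\mu_n^2\le K\eta_n\alpha_n$.

Combine (3.3) with the bound $\frac c2W_n\le K-\partial a_n$ in case (A), and with (3.15) in case (B). For constants $K_1,K_2\ge0$ and large $n$,

$$\mathbb Ed^2(x_{n+1},x_n)\le K_1\eta_n\alpha_n+K_2\eta_n(a_n-a_{n+1})\le K_1\eta_n\alpha_n+K_2(\eta_na_n-\eta_{n+1}a_{n+1}).$$

The left side is therefore summable. By (3.12) and Lemma 3.6, $x_n\to Qu$ almost surely.

**Step 7: Passage to contractions.** Run the anchored iteration for two anchors $u,u'$ with the same samples. By (2.2), Minkowski's inequality and Lemma 2.2,

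$$d^2(Qu,Qu')\le\int d^2(u(\xi),u'(\xi)).$$

Hence $p\mapsto Q(\xi\mapsto g^\xi p)$ is a contraction of $C$. Its fixed point $\bar x$ is the unique solution of (3.9).

Now let $\{x_n\}$ be the sequence (3.2). Let $\{\tilde x_n\}$ use the same samples and the anchor $u(\xi)=g^\xi\bar x$. By (2.2),

$$d(x_{n+1},\tilde x_{n+1})\le\big(1-(1-\tau)\alpha_n\big)d(x_n,\tilde x_n)+\tau\alpha_nd(\tilde x_n,\bar x).$$

Lemma 2.2, applied to the $L^2$ norms, proves mean-square convergence. Applied to individual paths, together with Step 6, it proves the last assertion. ∎

**Corollary 3.8.** *Theorem 1.1 holds without upper semicontinuity, and with its condition on $\{\lambda_n\}$ replaced by $\alpha_n/\lambda_n^2\to0$.*

*Proof.* Apply case (B) with $\Xi$ a single point, $\theta_n=1-b_0$, $w_i=b_i/(1-b_0)$ and $\mu_n=1$. ∎

For case (A), let $a,b>0$ satisfy $a+2b\le1$, and take

$$\theta_n=(n+1)^{-a},\quad\lambda_n=(n+1)^{-b},\quad\mu_n=\theta_n\lambda_n,\quad\alpha_n=\tfrac12\theta_n\lambda_n^2,\quad\gamma_n=\tfrac12,\quad\beta_n=\tfrac12-\alpha_n.\tag{3.17}$$

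These parameters satisfy (1.2) and the conditions in (A), with $c=1$. The condition for almost sure convergence holds when $a+b>\frac12$.

**Corollary 3.9.** *Assume (H1), (H2) and (E). Suppose that there is $p\in F\cap EP(\bar f,C)$ near which each $f_i^\xi(p,\cdot)$ is $\ell(\xi)$-Lipschitz, with $\ell\in L^2(\nu)$. Use (3.17) with $a=b=\frac13$. Then (3.2) converges almost surely and in mean square to a deterministic point of $F\cap EP(\bar f,C)$.*

*Proof.* Proposition 3.4(ii) and (iii), applied with identity mappings, give $p\in\Sigma_0\subset EP(\bar f,C)$. By part (i), $\Sigma=F\cap\Sigma_0\ne\emptyset$. Apply Theorem 3.7. ∎

**Remark 3.10.** The proofs of Lemmas 3.2 and 3.3 and of Theorem 3.7 use the bifunctions only through (2.6). They therefore apply to any families $J^\xi_{i,\lambda}:C\to C$ satisfying (2.6) and (H2), with $EP(f_i^\xi,C)$ replaced by the fixed point set of $J^\xi_{i,1}$.

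The following examples test the hypotheses. In both, $N=1$ and $T^\xi$ is the identity.

**Example 3.11 (the parameters).** On $\mathbb R$, let $g^\xi\equiv0$ and $f^\xi(x,y)=v(\xi)(y-x)$, where $\int v=0$ and $\int v^2=1$. Then $\Gamma=\emptyset$, $\Sigma=\mathbb R$, and

$$x_{n+1}=(1-\alpha_n)x_n-\gamma_n\theta_n\lambda_nv(\xi_n),\qquad\operatorname{Var}x_{n+1}=(1-\alpha_n)^2\operatorname{Var}x_n+\alpha_nc_n\gamma_n\theta_n.$$

If $\theta_n$ is constant and $c_n\to c>0$, the variance does not tend to zero. So $\theta_n\to0$ cannot be omitted from (A).

Now use (3.17) with $a+b<\frac12$, and choose $v$ with $\int|v|^{1/(a+b)}=\infty$. By the Borel–Cantelli lemma, $\theta_n\lambda_n|v(\xi_n)|\ge1$ infinitely often, so $\{x_n\}$ diverges almost surely. Thus the threshold $\frac12$ cannot be lowered. We do not settle the case $a+b=\frac12$.

**Example 3.12 (the second moment).** On the Euclidean plane $\mathbb C$, let $x_1=0$, $g^\xi\equiv1$, and

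$$f^\xi(x,y)=\langle A^\xi x,y-x\rangle,\qquad A^\xi x=\varepsilon k\,\mathrm i\,(x-\log k).$$

Here $k\ge1$ is random, with $\log k$ square integrable, and $\varepsilon$ is an independent fair sign. Then (H1) and (H2) hold. Take any parameters allowed in (A), and put

$$P_n=\int\frac{k^2}{1+\lambda_n^2k^2},\qquad R_n=\int\frac{k^2\log k}{1+\lambda_n^2k^2}.$$

Averaging the resolvent over $\varepsilon$ gives

$$\mathbb Ex_{n+1}=(1-t_n)\mathbb Ex_n+t_n\frac{1+c_nR_n}{1+c_nP_n},\qquad t_n=\alpha_n(1+c_nP_n)\in[\alpha_n,1].$$

Suppose that $\nu(k>s)=s^{-2}$ for $s\ge1$. For every $x$, the vector $A^\xi x$ then has mean zero and finite moments of all orders below $2$. However, $P_n\to\infty$, and $R_n\ge M(P_n-e^{2M})$ for every $M>0$. Hence $\mathbb Ex_n\to\infty$. So square integrability of the multiplier cannot be replaced by a moment of lower order.

If instead $k\equiv1$, the limit is $1/(1+c)$, although $\Gamma=\{0\}$. Thus the limit in case (A) need not be a common solution even when one exists.

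## 4. Application to optimization problems

In this section $N=1$, the contractions $g^\xi$ satisfy (H1) and (H2), and the resolvents are measurable in $\xi$. We use (3.17) with $a+b>\frac12$. Convergence means convergence to a deterministic point, both almost surely and in mean square.

### 4.1. Minimization problem

Let $\varphi^\xi:X\to\mathbb R$ be convex and lower semicontinuous, with $\varphi^\xi(x)$ integrable for each $x$. Take $T^\xi=I$ and $f^\xi(x,y)=\varphi^\xi(y)-\varphi^\xi(x)$. The resolvents are the proximal mappings, and (E) holds.

Suppose that $\int\varphi^\xi$ has a minimizer $p$ near which $\varphi^\xi$ is $\ell(\xi)$-Lipschitz, with $\ell\in L^2(\nu)$. Convexity and (2.5) give $d(p,J_\lambda^\xi p)\le\lambda\ell(\xi)$, so (H2) holds. By Proposition 3.4 and Theorem 3.7, (3.2) converges to a minimizer.

For example, let $Y:\Xi\to X$ be measurable and put $\varphi^\xi(x)=d(x,Y(\xi))-d(o,Y(\xi))$. These functions are $1$-Lipschitz, and their mean is coercive, so it has a minimizer. The iteration therefore converges to a median of $Y$, with no moment assumption on $Y$ and no uniqueness assumption on the median.

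### 4.2. Variational inequality problem

Take $f^\xi=0$, and let the nonexpansive mappings $T^\xi$ satisfy (H2). By Proposition 3.4(ii) and (iii), $\Sigma$ is exactly the set of solutions of

$$\int\big\langle\overrightarrow{(T^\xi p)\,p},\overrightarrow{py}\big\rangle\ge0\qquad(y\in C).$$

Equivalently, $p=\operatorname{bar}(T^\xi p)$. Hence (3.2) converges to a solution whenever one exists, even if the $T^\xi$ have no common fixed point.

### 4.3. Monotone inclusion and convex feasibility problems

Let $C$ be a Hilbert space and $A^\xi$ maximal monotone operators. Suppose that their resolvents and the nonexpansive mappings $T^\xi$ satisfy (H2). Remark 3.10 applies. Put $Bx=x-\int T^\xi x$. We claim that

$$\sigma(p)=\min\Big\{\|v\|_{L^2}:v(\xi)\in A^\xi p\text{ a.e.},\ \int v+Bp=0\Big\},\tag{4.1}$$

where $v$ ranges over square integrable maps and $\min\emptyset=\infty$.

Given such a $v$, put $z=J_\lambda^\xi x$. Monotonicity of $A^\xi$ and $B$ gives

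$$G_\lambda(x,p)\le\int\langle v,p-z\rangle+\langle Bp,p-x\rangle=\int\langle v,x-z\rangle\le\|v\|_{L^2}\lambda V_\lambda(x).$$

Conversely, let $\sigma(p)<\infty$. Take $x_\lambda$ from the proof of Lemma 3.3, and put $v_\lambda=(x_\lambda-J_\lambda^\xi x_\lambda)/\lambda$. Then

$$\|v_\lambda\|_{L^2}\le\sigma(p),\qquad\int v_\lambda+Bx_\lambda=p-x_\lambda\to0,\qquad J_\lambda^\xi x_\lambda\to p\ \text{ in }L^2.$$

The operator induced pointwise by $A^\xi$ on $L^2$ is maximal monotone, since its resolvent is everywhere defined. Its graph is therefore sequentially strong-weak closed. A weak cluster point of $v_\lambda$ as $\lambda\to0$ is thus admissible in (4.1), with norm at most $\sigma(p)$. This proves the claim.

In particular, take $T^\xi=I$. If $0\in\int A^\xi p$ holds at some $p$ with a square integrable selection $v$, then $\|p-J_\lambda^\xi p\|\le\lambda\|v(\xi)\|$, so (H2) holds. Hence (3.2) converges to a zero of the mean operator. The domains of the $A^\xi$ may vary with $\xi$. Random convex constraints can therefore be included through their normal cones, and no regularity of their intersection is needed beyond the existence of $v$.

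Finally, let $A^\xi$ be monotone vector fields on a Hadamard space in the sense of [5], with everywhere defined resolvents, and let $T^\xi=I$. Write $(\cdot\mid\cdot)_p$ for the scalar product of the tangent cone at $p$. We use three facts from [14, Lemmas 2.1–2.3]: $\log_p$ is nonexpansive, $(t\log_zx\mid\log_zy)_z\ge t\langle x,y\rangle_z$ for $t\ge0$, and $(v\mid\cdot)_p$ is $\|v\|$-Lipschitz. The second fact and monotonicity give (2.6).

Suppose that a square integrable selection $v(\xi)\in A^\xi p$ satisfies $\int(v\mid\log_px)_p\ge0$ for all $x$. For $z=J_\lambda^\xi x$,

$$\lambda^{-1}\langle x,p\rangle_z\le-(v\mid\log_pz)_p\le-(v\mid\log_px)_p+\|v\|\,d(x,z).$$

Taking $x=p$ proves (H2), and integrating proves $\sigma(p)\le\|v\|_{L^2}$. Thus (3.2) converges to a point of $\Sigma$, without strong monotonicity or flatness of the tangent cones.

## References

[1] M. Bačák, A variational approach to stochastic minimization of convex functionals, Pure Appl. Funct. Anal. 3 (2018), 287–295.

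[2] I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, Geom. Dedicata 133 (2008), 195–218.

[3] P. Bianchi, Ergodic convergence of a stochastic proximal point algorithm, SIAM J. Optim. 26 (2016), 2235–2260.

[4] R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974), 114–126.

[5] P. Chaipunya, F. Kohsaka and P. Kumam, Monotone vector fields and generation of nonexpansive semigroups in complete CAT(0) spaces, Numer. Funct. Anal. Optim. 42 (2021), 989–1018.

[6] P. L. Combettes and S. A. Hirstoaga, Visco-penalization of the sum of two monotone operators, Nonlinear Anal. 69 (2008), 579–591.

[7] P. Firmino and L. Leuştean, Quantitative results on a generalized viscosity approximation method, arXiv:2512.09968.

[8] C. Izuchukwu, K. O. Aremu, A. A. Mebawondu and O. T. Mewomo, A viscosity iterative technique for equilibrium and fixed point problems in a Hadamard space, Appl. Gen. Topol. 20 (2019), 193–210.

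[9] T. Kato, Nonlinear semigroups and evolution equations, J. Math. Soc. Japan 19 (1967), 508–520.

[10] J. Koshal, A. Nedić and U. V. Shanbhag, Regularized iterative stochastic approximation methods for stochastic variational inequality problems, IEEE Trans. Automat. Control 58 (2013), 594–609.

[11] P. Kumam and P. Chaipunya, Equilibrium problems and proximal algorithms in Hadamard spaces, arXiv:1807.10900.

[12] L. Leuştean, A. Nicolae and A. Sipoş, An abstract proximal point algorithm, J. Global Optim. 72 (2018), 553–577.

[13] G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72 (1979), 383–390.

[14] N. Pischke, Mean-square and sublinear convergence of a stochastic proximal point algorithm in metric spaces of nonpositive curvature, arXiv:2510.10697.

[15] N. Pischke, Weak convergence of the stochastic proximal point method in metric spaces, arXiv:2605.20805.

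[16] N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997), 3641–3645.

[17] A. Sipoş, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994.

[18] J. M. Steele, An Efron–Stein inequality for nonsymmetric statistics, Ann. Statist. 14 (1986), 753–758.

[19] K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, Contemp. Math. 338 (2003), 357–390.

[20] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.

[21] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.
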